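# Ordered Functional Decision Diagrams Under Reordering: The Trade-offs Between Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thibault and Ghorbal arrange many variants of Binary Decision Diagrams in a lattice of models, whose node counts on $n$ variables differ by a factor $O(n)$. We study how the models generated by their six letters compete when the variable order is free. For one order, the sizes in the usual models are described by seven numbers, up to a factor two and an additive $O(n)$. We show that any fixed number of such vectors forms, up to constant factors, the whole trade-off between the orders of a single function. The entries must be polynomially close to each other and lie between a fixed power of $n$ and $2^{\varepsilon n}$. It follows that every monotone assignment of compression factors in $[1,n]$ to the alphabets is attained, up to constants, with each model using its own best order. It also follows that an order optimal for one model can be a factor $\Theta(n^2)$ from optimal, and no worse, for any model with an incomparable alphabet. ROBDD and ZDD are such a pair.

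## Introduction

The size of a Binary Decision Diagram depends on its reduction rules and on the order of its variables. ROBDDs [5] omit useless variables, ZDDs [9] omit variables that must be zero, and later variants [1, 7] use several rules together. In the $\lambda$DD framework of Thibault and Ghorbal [13], each rule is a letter and a model is an alphabet. The models form a lattice, with quasi-reduced diagrams at the bottom and $\lambda$DD-O-NUCX at the top.

Two facts constrain the sizes in this lattice: more letters never require more nodes, and the saving is a factor $O(n)$. For a fixed order there are further constraints. For instance, if the ROBDD and the ZDD of a function are both small, then so is its quasi-reduced diagram. In practice, however, each model is used with an order chosen for it. Bollig and Wegener [4] showed that a linear gap survives reordering when the ROBDD is compared with the quasi-reduced diagram or with the ZDD. We ask which sizes can occur *jointly* over the lattice, and how much one model can lose by using the best order of another.

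The paper makes three contributions. (I) A realization theorem (Section 5). Given a fixed number of sufficiently large, polynomially close cost vectors (Section 2), we build a function that attains each of them in some order and has no better order, up to constant factors. (II) A description of optimal sizes (Section 6.1). In the range of sizes covered, monotonicity and the linear bound are their only constraints, up to constant factors. (III) The worst-case cost of reusing an optimal order (Section 6.2). It is $\Theta(n)$ for distinct comparable alphabets and $\Theta(n^2)$ for incomparable ones.

**Remark 1.** As in [13], size counts nodes and ignores labels. We treat the six letters of [13] and its negation, but not the negated letters also mentioned there. The constant $(n+1)/2$ of [13, Theorem 4] fails for some alphabets (Remark 3), so we prove the linear bound that we use.

## 1 Preliminaries

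Let $f$ be a Boolean function of $n$ variables and let $\pi$ be an order of these variables. An assignment $\alpha$ to the first $j<n$ variables defines a *subfunction* $f_\alpha$ at level $j$, which is a function of the remaining $n-j$ variables. Subfunctions at different levels are distinct. We write $g=g_0\star g_1$ when $g_0,g_1$ are the cofactors of $g$ on its first variable. Logarithms are binary, $[L]=\{1,\dots,L\}$, $e_i$ is a unit vector, and $|Y|$ is the number of ones in $Y$.

The set $\Lambda$ consists of six letters, each denoting an operator $\delta_\ell$. We identify them with the six two-element subsets of $\{00,01,10,11\}$.

| $\ell$ | $\mathsf u$ | $\mathsf x$ | $\mathsf c_{00}$ | $\mathsf c_{01}$ | $\mathsf c_{10}$ | $\mathsf c_{11}$ |
|---|---|---|---|---|---|---|
| $\delta_\ell\, g$ | $g\star g$ | $g\star\neg g$ | $0\star g$ | $1\star g$ | $g\star 0$ | $g\star 1$ |
| subset | $00,11$ | $01,10$ | $00,01$ | $10,11$ | $00,10$ | $01,11$ |

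**Definition 1 (Type).** For $g=g_0\star g_1$, let $P(g)$ be the set of pairs $g_0(z)g_1(z)$ over all inputs $z$. The function $g$ has *type* $\ell$ if $P(g)\subseteq\ell$, or equivalently if $g$ is in the image of $\delta_\ell$.

An alphabet $\Delta\subseteq\Lambda$ is *stable* if it is closed under the exchanges $\mathsf c_{00}\leftrightarrow\mathsf c_{01}$ and $\mathsf c_{10}\leftrightarrow\mathsf c_{11}$. In that case $g$ has a type in $\Delta$ exactly when $\neg g$ does.

**Definition 2 (Model).** A *model* is an alphabet $\Delta\subseteq\Lambda$, or a stable alphabet together with the negation symbol $\bullet$. It is *regular* if $\Delta$ is stable or $\mathsf x\notin\Delta$.

All models listed in [13, Table 1] are regular. A model without negation is denoted by its alphabet. Thus $\emptyset$, $\{\mathsf u\}$ and $\{\mathsf c_{10}\}$ are the quasi-reduced diagrams, the ROBDDs and the ZDDs.

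A diagram of a model $M$ is a directed acyclic graph with a root edge, terminals $0$ and $1$ of arity zero, and *diamond* nodes with two outgoing edges. Each edge carries a word over the symbols of $M$, and denotes the result of applying that word to the function of its target. A diamond denotes $g_0\star g_1$, where $g_0,g_1$ are the functions of its outgoing edges and have equal arity.

Let $N_M(f,\pi)$ be two plus the least number of diamonds in such a diagram for $f$ in the order $\pi$, and let
$$N_M^*(f)=\min_\pi N_M(f,\pi).$$
Throughout, $\Delta$ and $\Delta'$ are the alphabets of models $M$ and $M'$.

## 2 Cost Vectors

### 2.1 Counting Nodes

For ROBDDs, nodes are counted by subfunctions [12]. The same holds here, with some care because $\mathsf x$ and $\bullet$ can hide a complement.

**Lemma 1.** *Fix $f$ and $\pi$, and omit them from the notation.*

*(a) $N_M-2$ is at most the number of subfunctions with no type in $\Delta$.*

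*(b) Let $\mathcal G$ be a set of non-constant subfunctions with no type in $\Delta$. Then $N_M\ge 2+|\mathcal G|/2$, provided that $M$ is regular or that each $g\in\mathcal G$ satisfies one of the following conditions:*

- *(i) $\neg g$ has no type in $\Delta$;*
- *(ii) $g=f_\alpha$, and $f_\beta$ has type $\mathsf x$ for no proper prefix $\beta$ of $\alpha$.*

*(c) Each level has at most $4N_M-4$ subfunctions.*

*(d) $N_{M'}\le 4nN_M$ for all $M,M'$. If $\Delta\subseteq\Delta'$, then $N_{M'}\le 2N_M$.*

*Proof.* For (a), represent the subfunctions by increasing arity. One that has a type $\ell\in\Delta$ is $\delta_\ell$ of one of its cofactors, so it needs only a letter. Every other one receives a single shared diamond.

For (b) and (c), call *position* a suffix of an edge label, possibly empty and not starting with $\bullet$, followed by the target of the edge. We claim that each non-constant $f_\alpha$ is denoted, up to complement, by a position. Follow $\alpha$ from the root, dropping each $\bullet$ that is met. At a diamond, take the corresponding edge. At a letter applied to a function $g'$, the required cofactor is $g'$, $\neg g'$ or a constant. The last case is excluded because $f_\alpha$ is non-constant. This proves the claim. A complement arises only from a symbol $\bullet$ or a letter $\mathsf x$, and $\mathsf x$ is met only at a prefix $\beta$ for which $f_\beta$ has type $\mathsf x$.

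Under the hypotheses of (b), the position found for $g\in\mathcal G$ denotes a function with no type in $\Delta$. This is clear under (i), which always holds for stable $\Delta$. In the remaining cases the model has no $\bullet$ and no $\mathsf x$ is met, so the position denotes $g$ itself. The position is therefore a diamond. Each diamond serves at most two members of $\mathcal G$, which gives (b).

A diagram with $D$ diamonds has $2D+1$ edges, each with at most one position of a given arity. Counting complements and constants, a level has at most $2(2D+1)+2$ subfunctions. This is (c).

The first bound of (d) follows from (a) and (c). For the second, a diagram of $M$ without $\bullet$ is a diagram of $M'$. If $M$ has negation, keep each diamond in both polarities and push the negations through the letters, which stability allows. ∎

### 2.2 One Order

**Definition 3 (Cost Vector).** A *cost vector* for arity $n$ is a family $t$ of non-negative reals, indexed by $\Lambda\cup\{\diamond\}$, such that $t_\ell\le 4n\,t_\diamond$ for all $\ell$. Its value on an alphabet is
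$$t(\Delta)=t_\diamond+\sum_{\ell\in\Lambda\setminus\Delta}t_\ell .$$

**Proposition 1 (Sizes for One Order).** *For every $f$ and $\pi$ there is a cost vector $t$ such that every regular model satisfies*
$$t(\Delta)/2\le N_M(f,\pi)\le t(\Delta)+4n .$$

*Proof.* Let $t_\ell$ count the subfunctions with $P(g)=\ell$, and let $t_\diamond-2$ count those with $|P(g)|\ge3$. Exactly $t(\Delta)-2$ subfunctions have $|P(g)|\ge2$ and no type in $\Delta$, and they are non-constant. At most four subfunctions per level have $|P(g)|=1$. Both inequalities now follow from Lemma 1(a,b). Finally, $N_\Lambda(f,\pi)\le t_\diamond$ by (a), so $t_\ell\le4nt_\diamond$ by (c). ∎

**Example 1 (Running Example).** Let $t^1$ have $\mathsf u$-entry $n^7$, let $t^2$ have $\mathsf c_{10}$-entry $n^7$, and let all other entries be $n^6$. The first vector suits the ROBDD and the second suits the ZDD. Both give a quasi-reduced size of order $n^7$. No single order can combine these three features, because $t(\emptyset)\le t(\{\mathsf u\})+t(\{\mathsf c_{10}\})$. We shall construct a function that offers $t^1$ and $t^2$ and nothing better.

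## 3 Charging for One Letter

This section builds, for each $\ell\in\Lambda\cup\{\diamond\}$, a function of an address and a block of variables. It is cheap when the block is read first. When the address is read first, it contributes a prescribed amount to $t_\ell$. The lower bound has to hold however the block is permuted, and for this we use a random linear code.

Let $L$ be a power of two and let $h$ be an integer with $3\le h\le L/60$.

**Lemma 2.** *There are $\gamma_1,\dots,\gamma_L\in\mathbb F_2^h$ such that any $L/4$ of them span a space of dimension at least $h-2$.*

*Proof.* Choose the vectors independently and uniformly. A given subspace of codimension three contains $L/8$ of them on average. By the Chernoff bound, it contains at least $L/4$ with probability at most $e^{-L/24}$. There are at most $2^{3h}\le2^{L/20}<e^{L/24}$ such subspaces. ∎

An *address* is a pair $a=(s,v)\in[L]\times\mathbb F_2^h$, written with $\log L+h$ bits. It defines a set with least element $s$:
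$$T_a=\{s\}\cup\{p\in[L]: p>s,\ \langle v,\gamma_p\rangle=1\}.$$

**Definition 4 (Letter Functions).** Let $Y=(y_1,\dots,y_L)$. Put $G_{\mathsf u}(a,Y)=1$ exactly when $|Y|\ge2$ and the second largest index of a one in $Y$ belongs to $T_a$. With $\overline Y$ the bitwise complement of $Y$, put
$$
\begin{aligned}
G_{\mathsf x}&=G_{\mathsf u}\oplus(|Y|\bmod 2), & G_\diamond&=G_{\mathsf u}\oplus[\,|Y|=1\,],\\
G_{\mathsf c_{10}}&=G_{\mathsf u}\wedge[\,|Y|=2\,], & G_{\mathsf c_{11}}&=\neg G_{\mathsf c_{10}},\\
G_{\mathsf c_{00}}(a,Y)&=G_{\mathsf c_{10}}(a,\overline Y), & G_{\mathsf c_{01}}(a,Y)&=G_{\mathsf c_{11}}(a,\overline Y).
\end{aligned}
$$

### 3.1 Upper Bounds

**Lemma 3.** *Regard $G_\ell$ as a function of at most $n$ variables, including those of $a$ and $Y$.*

*(a) If all of $Y$ precedes $a$, then $G_\ell$ has $O(nL^4)$ subfunctions.*

*(b) If the order ends with the bits of $a$ followed by $y_1,\dots,y_L$, then $G_\ell$ has $O(n+L^22^h)$ subfunctions. For $\ell\in\Lambda$, all but $O(n+L2^h)$ of them have type $\ell$.*

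*Proof.* Complementing the output or the block preserves the number of subfunctions and permutes the canalizing types as in Definition 4. It therefore suffices to treat $\mathsf u,\mathsf x,\diamond,\mathsf c_{10}$.

(a) While $Y$ is read, a subfunction is determined by the number of ones and their two largest indices. Let $p$ be the final second largest index, if it exists. While $a$ is read, it suffices to record in addition the bits of $s$ and the partial sum of $\langle v,\gamma_p\rangle$. This gives $O(L^4)$ subfunctions per level.

(b) There are at most $n+L2^h$ subfunctions above the level of $y_1$. Just before $y_p$, a subfunction is determined by $T_a\cap\{p,\dots,L\}$ and by a bounded amount of information on the ones already read: the parity of their number, their number capped at three, and whether each of the last two lies in $T_a$. So the level has $O(L2^h)$ subfunctions.

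If $s\le p$, the set $T_a\cap\{p,\dots,L\}$ depends only on $v$ and on whether $s=p$. These addresses give $O(2^h)$ subfunctions. If $s>p$, then $G_{\mathsf u}$ ignores $y_p$, flipping $y_p$ flips $G_{\mathsf x}$, and $y_p=1$ forces $G_{\mathsf c_{10}}=0$. For $\ell\ne\diamond$, these addresses thus give subfunctions of type $\ell$. Summing over $p$ finishes the proof. ∎

### 3.2 Lower Bound

The *selection* of a list of functions has one fresh variable $\sigma_j$ for each member of the list. It equals the $j$-th member when $\sigma=e_j$, and $0$ when $\sigma$ is not a unit vector.

**Lemma 4.** *Let $f$ be a selection with $G_\ell$ among its members. Suppose that $\pi$ reads all of $a$ before it has read more than $L/4$ variables of $Y$. Then every model with $\ell\notin\Delta$ satisfies*
$$N_M(f,\pi)\ge L^22^h/256 .$$
*For $\ell=\diamond$ this covers all models.*

*Proof.* Assume first that $\ell\in\{\mathsf u,\mathsf x,\diamond,\mathsf c_{10}\}$. Fix $j$ with $L/4<j\le L/2$, and let $y_p$ be the $j$-th variable of $Y$ in $\pi$. Let $U$ be the set of indices of the variables of $Y$ that come after $y_p$, so that $|U|\ge L/2$.

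Let $o<o'$ be the two smallest elements of $U$, and let $q$ be the largest. Let $S$ consist of the $L/4-3$ elements of $U$ just above $o'$, and $R$ of the $L/4$ elements just below $q$. Every element of $S$ is smaller than every element of $R$.

For $a=(s,v)$ with $s\in S$, define an assignment $\alpha$ to the variables before $y_p$. It sets the address to $a$, sets the selector variables as in the unit vector that selects $G_\ell$, and sets all others to zero. Fixing the unread variables outside $Y$ by the same rule turns $f_\alpha$ into a function $g(y_p,Y_U)$. We have $P(g)\subseteq P(f_\alpha)$.

**Step 1: many subfunctions.** For $i\in U\setminus\{q\}$ we have $g_0(e_i+e_q)=[\,i\in T_a\,]$. Hence $g$ determines $s$, and also $\langle v,\gamma_i\rangle$ for all $i\in R$. By Lemma 2, this level contains at least $(L/4-3)2^{h-2}$ distinct subfunctions $f_\alpha$.

**Step 2: their types.** The function $G_{\mathsf u}$ vanishes unless at least two ones have index $s$ or more. This gives the following pairs $g_0(z)g_1(z)$, where $*$ is an unspecified bit and blank entries are not needed.

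| $\ell$ | $z=0$ | $e_o$ | $e_o+e_{o'}$ | $e_s$ | $e_s+e_q$ |
|---|---|---|---|---|---|
| $\mathsf u$, $p<s$ | $00$ | | | | $11$ |
| $\mathsf u$, $p>s$ | $00$ | | | $01$ | $1*$ |
| $\mathsf x$ | $01$ | $10$ | | | |
| $\diamond$ | $01$ | $10$ | $00$ | | |
| $\mathsf c_{10}$ | $00$ | | | | $10$ |

In each row, $P(f_\alpha)$ contains $\ell$ or has at least three elements. So $f_\alpha$ is non-constant and can have no type other than $\ell$.

Steps 1 and 2 carry over to the other canalizing letters by complementing the output, the block, or both. When the block is complemented, $\alpha$ assigns ones to the variables of $Y$. These symmetries send $\{00,10\}$ to the subset of the letter concerned.

**Step 3: complements.** If $\ell\in\{\mathsf u,\mathsf x,\diamond\}$, the conclusion of Step 2 also holds for $\neg f_\alpha$. This is condition (i) of Lemma 1(b).

For a canalizing letter we check condition (ii). Let $\beta$ be a proper prefix of $\alpha$ and let $w$ be the variable after $\beta$. It suffices to extend $\alpha$ to a full input on which flipping $w$ leaves $f$ unchanged.

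- If $w$ is a selector variable, take an extension that selects $G_\ell$ and has value $0$. One exists because $g$ is non-constant. After the flip, $\sigma$ is not a unit vector, so the value is still $0$.
- Otherwise, take an extension that selects $G_\ell$ and has at least three ones and three zeros in $Y_U$. This fixes the value of $G_\ell$ regardless of $w$.

Lemma 1(b), applied to the $L/4$ levels together, gives
$$N_M(f,\pi)\ge\tfrac12\cdot\tfrac L4\left(\tfrac L4-3\right)2^{h-2}\ge L^22^h/256 . \qquad ∎$$

## 4 Constraining the Order

We shall use $k\ge2$ blocks $Y_1,\dots,Y_k$ of $L$ variables each, and one non-empty set $A$ of address variables. An order could avoid every charge of Lemma 4 by reading $A$ last. The next function makes that expensive, but leaves a free choice of the block that follows $A$.

**Definition 5 (Pivot).** The *pivot* of an order is the last variable of its shortest prefix that contains at least $L/4$ variables of every block. The pivot is the $(L/4)$-th variable read from some block $Y_i$, and $i$ is the *index* of the order. The order is *admissible* if all of $A$ precedes the pivot.

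Let $r$ be an integer with $3\le2r\le L/60$ and $kr\le3L/4$. Take vectors $\gamma'_p\in\mathbb F_2^{2r}$ from Lemma 2, and split $H(Y)=\sum_py_p\gamma'_p$ into halves $H_0(Y),H_1(Y)\in\mathbb F_2^r$.

**Definition 6 (Guard).** Let $b$ be the parity of $A$ and let $\omega=(|Y_1|+\dots+|Y_k|)\bmod kr$. The *guard* $F$ is bit number $\omega$, counted from zero, of the string $H_b(Y_1)\cdots H_b(Y_k)$.

**Lemma 5.** *(a) If some block comes entirely after $A$, then $F$ has at most $2kr\,2^{2r(k-1)}$ subfunctions per level.*

*(b) If $f$ is a selection with $F$ among its members and $\pi$ is not admissible, then every model satisfies*
$$N_M(f,\pi)\ge 2^{k(2r-2)}/(4kr).$$

*Proof.* (a) Record the partial parity of $A$ and the partial weight modulo $kr$. Until $A$ is complete, record also the partial sums of $H$ on the at most $k-1$ blocks that have begun. Afterwards only the $k$ partial sums of $H_b$ matter, and $kr\le2r(k-1)$.

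(b) Consider the level just after the pivot. Fix the variables already read outside the blocks, consistently with the selection of $F$. By Lemma 2, the tuple of partial sums of $H$ on the $k$ blocks takes at least $2^{k(2r-2)}$ values. Choose one assignment for each value, and keep those that have the most frequent weight modulo $kr$. At least $2^{k(2r-2)}/(kr)$ assignments remain.

Take two of them. For some $b$ and $\omega$, their partial sums differ in bit $\omega$ of the string for $H_b$. Complete both assignments in the same way, selecting $F$. Some variable of $A$ is unread, so the parity can be made $b$. The block of the pivot has $3L/4\ge kr$ unread variables, so the weight can be made $\omega$ modulo $kr$. Since $H$ is linear, the common completion preserves the difference, and the two values of $f$ differ.

The remaining assignments therefore give distinct subfunctions, and Lemma 1(c) applies. ∎

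## 5 Realizing Cost Vectors

We can now combine the two constructions into the main result.

**Theorem 1 (Realization).** *Fix integers $k\ge2$ and $K\ge1$, and put $d=(K+3)(k-1)+2$. There are constants $\varepsilon,C>0$ such that the following holds for all sufficiently large $n$. Let $n^d\le m\le2^{\varepsilon n}$, and let $t^1,\dots,t^k$ be cost vectors for arity $n$ with all entries in $[m,n^Km]$. Then there are a function $f$ of arity $n$ and orders $\pi_1,\dots,\pi_k$ with these properties.*

*(a) For every $i$ and every model $M$,*
$$t^i(\Delta)/C\le N_M(f,\pi_i)\le C\,t^i(\Delta).$$

*(b) For every order $\pi$ there is an $i$ such that $N_M(f,\pi)\ge t^i(\Delta)/C$ for all models $M$ simultaneously.*

The models in this theorem need not be regular.

*Proof.* All implicit constants depend only on $k$ and $K$.

**Construction.** Let $\varepsilon=1/(500k)$, and let $L$ be the power of two with $n/(4k)<L\le n/(2k)$. For $i\in[k]$ and $\ell\in\Lambda\cup\{\diamond\}$, put
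$$h_{i\ell}=\left\lceil\log\frac{t^i_\ell}{L^2}\right\rceil,\qquad h=\max_{i,\ell}h_{i\ell},\qquad r=\left\lfloor\frac{\log(m/n^2)}{2k-2}\right\rfloor .$$
Then $t^i_\ell\le L^22^{h_{i\ell}}<2t^i_\ell$. We have $h\le\varepsilon n+K\log n$ and $2r\le kr\le\varepsilon n$, while $L/60>n/(240k)$. Since $m\ge n^6$, the numbers $h_{i\ell}$ and $r$ tend to infinity. The conditions of Sections 3 and 4 therefore hold for large $n$.

Let $A$ consist of variables $v_h,\dots,v_1$ followed by the $\log L$ bits of $s$. Let $G_{i\ell}$ be the letter function $G_\ell$ with parameter $h_{i\ell}$, block $Y_i$ and address $(s,v_1,\dots,v_{h_{i\ell}})$. Its address is thus a suffix of $A$.

Define $f$ as the selection of $F$ and the $7k$ functions $G_{i\ell}$. This uses $kL+h+\log L+7k+1\le n$ variables. The remaining variables are dummies. The order $\pi_i$ reads the dummies, the selector variables, the blocks $Y_j$ with $j\ne i$, then $A$, and finally $Y_i$ by increasing index. It is admissible and has index $i$.

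**Upper bound.** By Lemma 1(a), it suffices to count the subfunctions under $\pi_i$ that have no type in $\Delta$. Apart from $O(n)$ of them, each is a subfunction of a member of the selection. The members contribute as follows.

- The guard contributes at most $n\cdot2kr\cdot m/n^2\le2m$, by Lemma 5(a).
- Each $G_{j\ell}$ with $j\ne i$ contributes $O(n^5)=O(m)$, by Lemma 3(a).
- Each $G_{i\ell}$ with $\ell\notin\Delta$, including $\ell=\diamond$, contributes $O(t^i_\ell)$, by Lemma 3(b).
- Each $G_{i\ell}$ with $\ell\in\Delta$ contributes $O(n+t^i_\ell/L)=O(t^i_\diamond)$, by Lemma 3(b) and Definition 3.

As $m\le t^i_\diamond$, the total is $O(t^i(\Delta))$.

**Lower bound, Case 1.** Suppose that $\pi$ is admissible with index $i$. Lemma 4 applies to every $G_{i\ell}$. It gives $N_M(f,\pi)\ge t^i_\ell/256$ for $\ell=\diamond$ and for every $\ell\in\Lambda\setminus\Delta$. The largest of these entries is at least $t^i(\Delta)/7$. This proves (b) for $\pi$, and also the lower bound in (a).

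**Lower bound, Case 2.** Suppose that $\pi$ is not admissible. The choice of $d$ gives $(m/n^2)^{1/(k-1)}\ge n^{K+3}$. By Lemma 5(b) and $kr\le n$,
$$N_M(f,\pi)\ge\frac{2^{-4k}(m/n^2)^{k/(k-1)}}{4n}\ge2^{-4k-2}\,n^Km .$$
Since $t^1(\Delta)\le7n^Km$, statement (b) holds with $i=1$. ∎

For Example 1, take $k=2$, $K=1$ and $m=n^6$. The resulting function has optimal ROBDD size $\Theta(n^6)$ and optimal ZDD size $\Theta(n^6)$, but optimal quasi-reduced size $\Theta(n^7)$.

**Remark 2.** The upper bound does not need words that mix letters. Use diamonds everywhere, with one exception: in $G_{i\ell}$ with $\ell\in\Delta$, the edge that completes the address $(s,v)$ carries $\ell^{s-1}$. The subfunctions below that edge are those with $s\le p$ in the proof of Lemma 3(b), so the same count applies. Theorem 1 thus also holds for minimum sizes when each edge may use only one rule, as in ESRBDDs [1].

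## 6 Compression Factors

### 6.1 Optimal Sizes

For any $f$, the ratio $N^*_\Delta(f)/N^*_\Lambda(f)$ is non-increasing in $\Delta$ and lies in $[1,4n]$, by Lemma 1(d). Up to constants, every such pattern occurs.

**Theorem 2 (All Monotone Profiles Occur).** *There is an $\varepsilon>0$ such that the following holds for all sufficiently large $n$. Let $n^{254}\le m\le2^{\varepsilon n}$, and let $\rho:2^\Lambda\to[1,n]$ be non-increasing under inclusion. Then some function $f$ of arity $n$ satisfies*
$$N_M^*(f)=\Theta\big(m\,\rho(\Delta)\big)$$
*for every model $M$, with absolute constants.*

*Proof.* Apply Theorem 1 with $k=64$ and $K=1$, so that $d=254$. For each $\Gamma\subseteq\Lambda$, let $t^\Gamma$ have entries $mn$ on $\Gamma$ and $m\rho(\Gamma)$ elsewhere, including at $\diamond$.

If $\Gamma\subseteq\Delta$, then $t^\Gamma(\Delta)\ge m\rho(\Gamma)\ge m\rho(\Delta)$. Otherwise $t^\Gamma(\Delta)\ge mn\ge m\rho(\Delta)$. So part (b) gives the lower bound. Part (a) gives the upper bound, because $t^\Delta(\Delta)\le7m\rho(\Delta)$. ∎

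For example, there is a function on which each of the six letters alone saves a factor $\Theta(n)$ over the quasi-reduced diagram. There is another on which every alphabet of five letters saves only a constant factor, while all six together save $\Theta(n)$.

**Remark 3.** Theorem 4 of [13] states that $N_M\le\frac{n+1}2(N_{M'}+1)$ for a fixed order when $M'$ is more expressive than $M$. The linear growth is right, but the constant is too small. Let $n=p+2q$ and consider
$$f=\bigwedge_{i\le p}\neg y_i\ \wedge\ \bigwedge_{j\le q}(a_j\vee\neg z_j)$$
in the order $a,y,z$. Once $a$ is fixed, the subfunction is a single word over $\{\mathsf u,\mathsf c_{10}\}$ applied to the terminal $1$. This model therefore needs at most $2^q+1$ nodes. The ROBDD has $2^q$ nodes on each of the $p$ levels of $y$. For $q=\lceil\log n\rceil$, the ratio is at least $n-O(\log n)$. The second inequality in the proof in [13] overlooks that different words may lead to the same node.

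### 6.2 Reusing an Order

Suppose that an order is optimized for $M$ and then used in $M'$. With ties broken in favour of $M'$, the worst-case loss over functions of arity $n$ is
$$R_n(M,M')=\max_f\ \min_{\pi:\,N_M(f,\pi)=N_M^*(f)}\ \frac{N_{M'}(f,\pi)}{N^*_{M'}(f)} .$$
The two models stay within a factor $O(n)$ of each other in every order, yet this loss can be quadratic.

**Theorem 3 (Cost of Reusing an Order).** *For all models $M$ and $M'$,*
$$R_n(M,M')=\begin{cases}\Theta(1)&\text{if }\Delta=\Delta',\\ \Theta(n)&\text{if }\Delta\subsetneq\Delta'\text{ or }\Delta'\subsetneq\Delta,\\ \Theta(n^2)&\text{if }\Delta\text{ and }\Delta'\text{ are incomparable.}\end{cases}$$

*Proof.* Let $\mu=1$ if $\Delta'\subseteq\Delta$, and $\mu=n$ otherwise. Let $\nu=1$ if $\Delta\subseteq\Delta'$, and $\nu=n$ otherwise. We show that $R_n=\Theta(\mu\nu)$.

Let $\pi$ be optimal for $M$ and $\pi'$ optimal for $M'$. By Lemma 1(d),
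$$N_{M'}(f,\pi)\le4\nu N_M(f,\pi)\le4\nu N_M(f,\pi')\le16\mu\nu N^*_{M'}(f).$$

For the lower bound, use Theorem 1 with $k=K=2$ and $m=n^7$. Let $C$ be its constant and put $\lambda=8C^2$. Let $t^1$ have entries $\lambda mn$ on $\Delta'\setminus\Delta$ and $\lambda m$ elsewhere. Let $t^2$ have entries $\mu mn$ on $\Delta\setminus\Delta'$ and $\mu m$ elsewhere. For large $n$, these are cost vectors with entries in $[m,n^2m]$. Part (a) gives
$$N_M^*(f)\le Ct^2(\Delta)\le7C\mu m,\qquad N^*_{M'}(f)\le Ct^1(\Delta')\le7C\lambda m .$$

An order that satisfies part (b) with $i=1$ has $N_M(f,\pi)\ge\lambda\mu m/C=8C\mu m$, so it is not optimal for $M$. Every order optimal for $M$ thus satisfies (b) with $i=2$, and has
$$N_{M'}(f,\pi)\ge t^2(\Delta')/C\ge\mu\nu m/C .$$
Dividing by $N^*_{M'}(f)$ gives $R_n=\Omega(\mu\nu)$. ∎

In particular, some function has a ZDD with $O(n^7)$ nodes, although its ZDD has $\Omega(n^9)$ nodes in every order that minimizes its ROBDD. The same holds with the two roles exchanged.

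## 7 Related Work

The letters, the lattice and the linear upper bound come from Thibault and Ghorbal [13], who extend the fixed-order comparison of ROBDDs, ZDDs and quasi-reduced diagrams given by Knuth [8]. Bryant [7] proves tight fixed-order ratios for chain-reduced diagrams.

The closest earlier result is that of Bollig and Wegener [4]. They determine the largest ratio of quasi-reduced size, and of ZDD size, to ROBDD size under optimal orders. Their comparisons involve two models at a time, whereas Theorem 2 prescribes the optimal sizes of all models with one function. Our functions are, however, much larger than theirs. Bollig [2] studies how the orders optimal for size relate to those optimal for complete diagrams or for width. We know of no earlier quadratic lower bound of the kind in Theorem 3.

Several ingredients are borrowed. An address followed by a long wait is the mechanism of the multiplexer, as used in [4]. Components that penalize unwanted orders are familiar from hardness proofs for variable ordering [3, 11]. The use of a weight as a pointer goes back to the hidden weighted bit function [6], and Lemma 2 is a standard random coding argument. What the construction adds is a guard that leaves exactly $k$ choices up to constant factors, and functions whose cost only one prescribed letter can remove.

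Labels drawn from larger groups of operators behave differently. Quist, de Colnet, Reps and Laarman [10] obtain exponential separations between such diagrams, which lie outside the lattice considered here.

## Conclusion

For the models generated by the six letters, and in the range of sizes covered by Theorem 2, monotonicity and the linear bound describe the optimal sizes completely up to constant factors. The linear bound can also be attained twice in succession, which makes the cost of reusing an order quadratic for incomparable alphabets. We have not tried to minimize the exponent $d$. It remains open which trade-offs occur for diagrams of nearly linear size.

## References

[1] J. Babar, C. Jiang, G. Ciardo, and A. Miner, *Binary decision diagrams with edge-specified reductions*, in TACAS, 2019, pp. 303–318.

[2] B. Bollig, *On the minimization of (complete) ordered binary decision diagrams*, ECCC Report TR14-167, 2014.

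[3] B. Bollig and I. Wegener, *Improving the variable ordering of OBDDs is NP-complete*, IEEE Trans. Comput., 45 (1996), pp. 993–1002.

[4] B. Bollig and I. Wegener, *Asymptotically optimal bounds for OBDDs and the solution of some basic OBDD problems*, J. Comput. System Sci., 61 (2000), pp. 558–579. Also ECCC Report TR99-048.

[5] R. E. Bryant, *Graph-based algorithms for Boolean function manipulation*, IEEE Trans. Comput., 35 (1986), pp. 677–691.

[6] R. E. Bryant, *On the complexity of VLSI implementations and graph representations of Boolean functions with application to integer multiplication*, IEEE Trans. Comput., 40 (1991), pp. 205–213.

[7] R. E. Bryant, *Chain reduction for binary and zero-suppressed decision diagrams*, in TACAS, 2018, pp. 81–98.

[8] D. E. Knuth, *The Art of Computer Programming, Volume 4A*, Addison-Wesley, 2011.

[9] S. Minato, *Zero-suppressed BDDs for set manipulation in combinatorial problems*, in DAC, 1993, pp. 272–277.

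[10] A.-J. Quist, A. de Colnet, T. Reps, and A. Laarman, *Generalized LIMDDs: Succinctness and canonicity for decision diagrams modulo a group*, arXiv:2609.35271, 2026.

[11] D. Sieling, *The nonapproximability of OBDD minimization*, Inform. and Comput., 172 (2002), pp. 103–138.

[12] D. Sieling and I. Wegener, *NC-algorithms for operations on binary decision diagrams*, Parallel Process. Lett., 3 (1993), pp. 3–12.

[13] J. Thibault and K. Ghorbal, *Ordered functional decision diagrams: A functional semantics for binary decision diagrams*, arXiv:2003.09340, 2020.
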